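\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\F{{\mathcal{F}}}

\begin{document}

\title{A Short Proof of a Universal Relationship in Measures of Unpredictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unpredictability of a binary sequence is the least asymptotic error rate attainable on it within a class of predictors. Macleod, Pokrovskii and Rachinskii proved a dichotomy for every class obeying four axioms: either one of five simple operations makes a sequence harder to predict, or some predictor selects from it an almost unpredictable subsequence of positive upper density. We derive their theorem, with the same constants, from one upper bound, obtained by counting the errors of two explicit prediction rules. Only four of the five operations are needed. The same bound gives a stronger inequality for independent sequences.
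\end{abstract}

\medskip
{\bf Mathematics Subject Classification:} 68Q30, 68Q45.

\section{Introduction}

Does adding digits together make a sequence harder to guess? If the digits of
\[
00\,01\,00\,00\,10\,00\,01\ldots
\]
are tosses of a biased coin, then the sums of the pairs modulo 2 are less biased, and the answer is yes. If the digits come in equal pairs,
\[
11\,00\,00\,11\,11\,00\,11\ldots,
\]
then every sum is zero, and the answer is no. Macleod, Pokrovskii and Rachinskii \cite{MPR} found a relationship of this kind which holds for each individual sequence and involves no probability. Our purpose is to give it a simpler proof.

The measure of unpredictability concerned is attributed in \cite{MPR} to Pokrovskii \cite{P89}. For finite state machines it was introduced independently by Feder, Merhav and Gutman \cite{FMG}, and other kinds of automata have recently been compared in \cite{CFBM}. We write binary sequences as $a=a_0a_1a_2\ldots$, use $\oplus$ for termwise addition modulo 2, and put
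\[
E(a;n)=\frac1n\sum_{i=0}^{n-1}a_i .
\]

\begin{definition}
A predictor is a map $f:\{0,1\}^\infty\to\{0,1\}^\infty$ such that $(fa)_i$ depends only on $a_0,\ldots,a_{i-1}$. It makes an error at position $i$ if $(fa)_i\ne a_i$.
\end{definition}

\begin{definition}
Let a class $\F$ of predictors be the union of a hierarchy of finite sets $\F_1\subset\F_2\subset\cdots$. The unpredictability of $a$ is
\[
I(a)=\lim_{m\to\infty}\limsup_{n\to\infty}\min_{f\in\F_m}E(fa\oplus a;n).
\]
\end{definition}

Informally, the main theorem of \cite{MPR} says that if $I(a)>0$, then either
\begin{enumerate}
\item taking every third digit, or adding two digits in each triple, produces a sequence noticeably less predictable than $a$, or
\item some predictor selects a substantial part of $a$ whose unpredictability is close to the largest possible value, $1/2$.
\end{enumerate}

The only earlier proof known to us is the one in \cite{MPR}. It bounds the unpredictability of a selected subsequence from below, and so has to defeat every predictor, level by level through the hierarchy. We bound the unpredictability of $a$ from above, for which a finite list of predictors is enough. The list comes from two rules, one good when few digits are selected and the other good when many are.

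The selection rule itself, and the way of turning predictions of sums into predictions of digits, are taken from \cite{MPR}. The Appendix says exactly what is kept from that proof and what is removed. None of its results is assumed.

\section{Axioms for predictor classes}

All definitions and assumptions in this section are those of \cite{MPR}. Cut a sequence into triples:
\[
a=x_0y_0z_0\;x_1y_1z_1\;x_2y_2z_2\ldots
\]

\begin{definition}
The operations of extraction and summation are
\[
P^0a=x,\quad P^2a=y,\quad P^1a=z,\qquad S^1a=x\oplus z,\quad S^2a=y\oplus z .
\]
\end{definition}

\begin{definition}
A predictor $s$ selects the digit $a_i$ if $(sa)_i=1$. The selected digits, in their original order and numbered from zero, form the sequence $s_*a$.
\end{definition}

We assume that $\F$ contains the constant predictors $\phi^0=0$, $\phi^1=1$ and the delays $(\psi^1a)_i=a_{i-2}$, $(\psi^2a)_i=a_{i-1}$, whose initial values will not matter. We also assume the following closure properties.

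\begin{description}
\item[Axiom 1 (Summation).] If $f,g\in\F$, then $a\mapsto fa\oplus ga$ belongs to $\F$.

\item[Axiom 2 (Interleaving).] If $f^0,f^1,f^2\in\F$, then some $g\in\F$ satisfies $P^\nu ga=P^\nu f^\nu a$ for $\nu=0,1,2$.

\item[Axiom 3 (Subsequences).] Let $(P,T)$ be a pair $(P^\nu,P^\nu)$ with $\nu\in\{0,1,2\}$, or a pair $(P^\mu,S^\nu)$ with $\mu,\nu\in\{1,2\}$. If $f\in\F$, then some $g\in\F$ satisfies $Pga=fTa$.

\item[Axiom 4 (Switching).] If $s,f,h\in\F$, then some $g\in\F$ satisfies
\[
(ga)_i=\begin{cases}(fa)_i&\text{if }(sa)_i=0,\\ (h(s_*a))_{l(i)}&\text{if }(sa)_i=1,\end{cases}
\]
where $l(i)$ counts the digits selected by $s$ before position $i$.
\end{description}

Thus Axiom 3 lets us use the prediction of either sum in the $j$th triple both when guessing $y_j$ and when guessing $z_j$. Axiom 4 lets us hand the selected digits over to a separate predictor. The examples considered in \cite{MPR} are the finite state machines and the computable predictors.

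\section{Unpredictability of sums and subsequences}

\begin{theorem}\label{t:main}
Let $I(a)>0$ and $\gamma>0$. Then either one of the four inequalities
\begin{itemize}
\item $I(P^\nu a)\ge I(a)+\gamma$, $\ \nu=0,2$,
\item $I(S^\nu a)\ge I(a)+\gamma$, $\ \nu=1,2$,
\end{itemize}
is true, or there is an $s\in\F$ with
\begin{equation}\label{e:goal}
\limsup_{n\to\infty}E(sa;n)\ge\frac{I(a)}4
\qquad\text{and}\qquad
I(s_*a)\ge\frac12-\frac{4\gamma}{I(a)} .
\end{equation}
\end{theorem}

Theorem 5.2 of \cite{MPR} is this statement with a fifth possibility, $I(P^1a)\ge I(a)+\gamma$, added to the list, so it follows at once.

\begin{definition}
A sequence $b$ is $t$-predictable if there is a finite set $G\subset\F$, called a witness, such that for every sufficiently large $n$ some member of $G$ makes at most $tn$ errors on the first $n$ digits of $b$.
\end{definition}

The member may depend on $n$. Each $\F_m$ is finite and each finite subset of $\F$ lies in some $\F_m$, so
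\begin{equation}\label{e:def}
I(b)<t\quad\Longrightarrow\quad b\text{ is $t$-predictable}\quad\Longrightarrow\quad I(b)\le t .
\end{equation}
Every sequence is $\frac12$-predictable, with witness $\{\phi^0,\phi^1\}$.

\begin{lemma}\label{l:bound}
Let $\delta>0$ and $\beta\ge0$, and call $s\in\F$ dense if $\limsup_n E(sa;n)\ge\delta$. Suppose that $P^0a$ and $P^2a$ are $p$-predictable, that $S^1a$ and $S^2a$ are $q$-predictable, and that $s_*a$ is $(\frac12-\beta)$-predictable for every dense $s$. Then
\begin{equation}\label{e:bound}
3I(a)\le\max\{\,p+q+3\delta,\ \ 2p+q-3\beta\delta\,\}.
\end{equation}
\end{lemma}

Proof: Let $G$ be the union of witnesses for $x$, $y$, $x\oplus z$ and $y\oplus z$. Given $f_1,f_2,f_3,f_4\in G$, form the sequences
\[
u=x\oplus f_3(x\oplus z),\qquad v=y\oplus f_4(y\oplus z),\qquad w=u\oplus f_4(y\oplus z).
\]
As guesses for $z$, the sequences $u$ and $v$ are wrong exactly where $f_3$ and $f_4$ are wrong about their respective sums. As a guess for $y$, the sequence $w$ is wrong exactly where $u$ and $v$ differ, because $w\oplus y=u\oplus v$.

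Fix predictors $s,A,B\in\F$ with the following outputs on $a$:
\[
\begin{array}{c|ccc}
 &\text{at }x_j&\text{at }y_j&\text{at }z_j\\ \hline
s&0&0&u_j\oplus v_j\\
A&(f_1x)_j&w_j&u_j\\
B&(f_1x)_j&(f_2y)_j&u_j
\end{array}
\]
They exist by Axioms 1 and 2, since each nonzero entry is a sum of terms supplied at that position by Axiom 3 and of earlier digits of the same triple, supplied by $\psi^1,\psi^2$.

If $s$ is dense, fix also a witness $H_s$ for $s_*a$. For each $h\in H_s$, Axiom 4 gives a predictor $B_h\in\F$ which applies $h$ to the digits selected by $s$ and follows $B$ elsewhere. As $(f_1,f_2,f_3,f_4)$ runs over $G^4$, the predictors $A$ and $B_h$ form a finite set $K\subset\F$.

Now let $n$ be large. Choose $f_1,f_2,f_3,f_4\in G$ making at most $pn$, $pn$, $qn$, $qn$ errors on the first $n$ digits of $x$, $y$, $x\oplus z$, $y\oplus z$, respectively. Let $D$ be the number of $j<n$ with $u_j\ne v_j$, so that $s$ selects $D$ of the first $3n$ digits of $a$. We count errors on these $3n$ digits.

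\medskip
{\bf Case 1: $D<3\delta n$.} The number of errors of $A$ is at most
\[
pn+D+qn\le(p+q+3\delta)n .
\]

{\bf Case 2: $D\ge3\delta n$.} Here $E(sa;3n)\ge\delta$. Only finitely many $s$ occur, so for $n$ beyond a threshold common to all of them, $s$ must be dense and $D$ is large enough for the witness $H_s$ to apply. Thus some $h\in H_s$ makes at most $(\frac12-\beta)D$ errors on the $D$ selected digits.

The guesses $u$ and $v$ together make at most $2qn$ errors. Exactly $D$ of these fall on the selected digits $z_j$, where one guess is right and the other wrong. On the remaining $z_j$ the guesses coincide, so $u$ makes at most $qn-D/2$ errors there. The number of errors of $B_h$ is therefore at most
\[
2pn+\Big(qn-\frac D2\Big)+\Big(\frac12-\beta\Big)D\le(2p+q-3\beta\delta)n .
\]

Write $M$ for the right side of \eqref{e:bound}. For every large $n$, some member of $K$ makes at most $Mn$ errors on the first $3n$ digits, and hence at most $Mn+2$ errors on the first $3n+1$ or $3n+2$ digits. Since $K$ lies in some $\F_m$, we obtain $I(a)\le M/3$. \hfill$\blacksquare$

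\bigskip
Proof of Theorem \ref{t:main}: Write $I=I(a)$. If $\gamma\ge I/8$, then $s=\phi^1$ satisfies \eqref{e:goal}, because it selects every digit and $\frac12-4\gamma/I\le0$.

Let $\gamma<I/8$ and suppose that both alternatives fail. Choose $t<I+\gamma$ greater than each of $I(P^0a)$, $I(P^2a)$, $I(S^1a)$, $I(S^2a)$. By \eqref{e:def}, the hypotheses of Lemma \ref{l:bound} hold with $p=q=t$, $\delta=I/4$ and $\beta=4\gamma/I$. Hence
\[
3I\le\max\{\,2t+3I/4,\ \ 3t-3\gamma\,\}.
\]
As $t<I+\gamma<9I/8$, both terms on the right are less than $3I$, a contradiction. \hfill$\blacksquare$

\subsection{Independence}

Lemma \ref{l:bound} also applies directly to the independent sequences of \cite{MPR}.

\begin{definition}
A sequence $a$ is $\F$-independent if $I(s_*a)=I(a)$ for every $s\in\F$ which selects infinitely many of its digits.
\end{definition}

\begin{theorem}\label{t:ind}
If $a$ is $\F$-independent, then
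\begin{equation}\label{e:ind}
\max\{I(S^1a),I(S^2a)\}\ge I(a)\left(1+\frac{1-2I(a)}{3-2I(a)}\right).
\end{equation}
\end{theorem}

Proof: Write $I=I(a)$, which we may assume positive, and let $\sigma$ be the left side of \eqref{e:ind}. Interleaving constant predictors gives rules which select $P^0a$ and $P^2a$, so both sequences have unpredictability $I$. Put
\[
\beta=\frac12-I,\qquad 3\delta=\frac{I}{1+\beta},
\]
and let $0<\varepsilon<1$. Every infinite $s_*a$ is $(\frac12-(1-\varepsilon)\beta)$-predictable: this follows from \eqref{e:def} if $\beta>0$, and is true of all sequences if $\beta=0$. Apply Lemma \ref{l:bound} with $p=I+\varepsilon$, $q=\sigma+\varepsilon$ and $(1-\varepsilon)\beta$ in place of $\beta$. As $\varepsilon\to0$, the two terms of the maximum tend to the same value, and we find
\[
3I\le I+\sigma+\frac{I}{1+\beta}.
\]
So $\sigma\ge I\big(1+\beta/(1+\beta)\big)$, which is \eqref{e:ind}. \hfill$\blacksquare$

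\medskip
Theorem 5.5 of \cite{MPR} states \eqref{e:ind} with the larger denominator $5$. The argument by contradiction given there ends with $I(a)\le1/2$, which is always true, so it does not establish that constant. Theorem \ref{t:ind} supplies a proof, including the case $I(a)=1/2$. It also shows that the bound with denominator $5$ is not tight for $0<I(a)<1/2$, a question raised in \cite{MPR}.

For comparison, if the rarer face of a coin has probability $r$, then the best guess for the sum of two tosses fails with probability $2r(1-r)=r(1+(1-2r))$. This corresponds to the denominator $1$. We do not claim that \eqref{e:ind} is optimal.

\section{Appendix: Comparison with the earlier proof}

Formula numbers in this section refer to \cite{MPR}. Our $s$ is the predictor called $\tilde f$ there. The guess $w$ comes from (20), the use of switching from (21), and the count $qn-D/2$ from (30). In \cite{MPR} these ingredients sit inside a lower bound argument, whose remaining steps are not needed here.

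\begin{enumerate}
\item The unpredictability of $a$ is first transferred to the third and to the second digits of the triples. This gives two lower bounds, (25) and (26), each valid for a whole level of the hierarchy. We prove neither, and $I(a)$ enters the proof of Lemma \ref{l:bound} only in its last line.

\item Those bounds are obtained along specially chosen lengths (24). They require five interdependent levels $m_1,m_0,m,m_2,m_3$ and error terms $\alpha$, $\chi(\alpha)$. Our count holds at every large length, for one finite set $K$ fixed in advance.

\item The selector found in (11) and (12) depends on the level $m$, on $\alpha$ and on the length. A further pigeonhole argument, left implicit there, is needed to obtain a single selector for all levels. An upper bound on $I(a)$ allows the selector to vary with $n$, so this step disappears.

\item The proof of (26) uses a good predictor for $P^1a$. Our rule $A$ guesses these digits by $u$, which is already at hand. This is why the fifth inequality can be dropped.
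\end{enumerate}

\begin{thebibliography}{9}

\bibitem{CFBM} S. Cifuentes, S. Figueira, A. Bendersky and M. Moroni, Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences, arXiv:2612.03834 (2026).

\bibitem{FMG} M. Feder, N. Merhav and M. Gutman, Universal prediction of individual sequences, \emph{IEEE Trans. Inform. Theory} 38 (1992), no.~4, 1258--1270.

\bibitem{MPR} F. Macleod, A. Pokrovskii and D. Rachinskii, Universal relationships in measures of unpredictability, arXiv:0904.2014 (2009).

\bibitem{P89} A. V. Pokrovskii, Measures of unpredictability of binary sequences, \emph{Dokl. Akad. Nauk SSSR} 307 (1989), no.~2, 300--303 (in Russian).

\end{thebibliography}

\end{document}
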